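# When Can Data Explain? A Dichotomy for Causal Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Plečko and Bareinboim proposed four desiderata for attributing an event to its causes. They proved that no method can meet them from observational and interventional data unless causal assumptions are made. We determine which assumptions are enough. For every causal diagram over finite ordered variables, and every qualitative assumption on its mechanisms, we prove a dichotomy: either no data-based method meets the desiderata, or the data determine *every* counterfactual. The second case holds exactly when no effect and no pairwise interaction can change sign, and the diagram avoids three simple patterns. Monotonicity, the standard remedy, therefore fails as soon as a variable has two parents. For a binary outcome, one more sign per pair of parents identifies the whole distribution of mechanisms, however many parents there are. The signs need not be known in advance. We give an algorithm that recovers this distribution or refutes the assumption, and we prove the corresponding dichotomy for observational data.

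## 1 Introduction

A court or a clinician must say why one particular outcome occurred, using data gathered on other cases. Explainable AI inherits this predicament. Lee, Plečko and Bareinboim [1] made it precise using structural causal models (SCMs). They state four desiderata for attribution methods and introduce counterfactual Shapley values to meet them. Their Explanatory Impossibility Theorem shows that, without causal assumptions, no method based on observational ($L_1$) and interventional ($L_2$) data can comply. They therefore compute bounds.

Two questions remain. (1) Which assumptions make explanation possible? (2) Is explaining single events any easier than recovering the entire counterfactual ($L_3$) layer [2]? Two examples show what is at stake.

**Example 1.1 (Two banks).** Each bank sends a loan application to one of two officers at random. At the first bank, one officer approves if income is high ($Y=X_1$) and the other if savings are high ($Y=X_2$). At the second, one officer demands both ($Y=X_1\wedge X_2$) and the other accepts either ($Y=X_1\vee X_2$). Alice has high income and low savings, and is approved. □

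All four officers are monotone, and the banks have equal approval rates for every profile. Yet at the first bank Alice's savings were irrelevant under every contingency. At the second, they would have decided her case had her income been low.

**Example 1.2 (One more sign).** Suppose that officers are monotone and never treat income and savings as complements. Five rules remain: $0$, $1$, $X_1$, $X_2$ and $X_1\vee X_2$. The four approval rates determine their frequencies. □

It is not evident that this repair scales. With six binary causes there are 7,828,354 monotone rules, only 64 approval rates, and interactions of every order. We show that signs on *pairs* always suffice, and that no weaker qualitative assumption does.

Earlier work falls into three groups (see App. B). The first identifies particular counterfactuals under monotonicity [3–9]. The second fixes a form for the mechanism, or studies a given restriction on its support [10–14]. The third computes bounds [1, 15]. To our knowledge, no earlier result classifies the assumptions under which explanation is possible. We make three contributions.

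1. **Dichotomy (Sec. 3):** We classify all qualitative assumptions on all diagrams, with hidden confounding allowed, for $L_{1:2}$ data (Thm. 3.1) and for $L_1$ data (Thm. 3.3). The negative side applies to every attribution method.
2. **Identification (Secs. 3 and 4):** We show that *sign stability* identifies all counterfactuals (Thm. 3.2). We recover each mechanism's distribution in time polynomial in the size of its probability table (Thm. 4.2).
3. **Beyond qualitative assumptions (Sec. 3):** For a randomized cause, explanation requires full counterfactual identification under any assumption that subpopulations inherit (Thm. 3.4).

Complete proofs are in App. A.

**Preliminaries.** Each variable $V\in\mathbf V$ has a finite domain $\mathrm{Dom}(V)\subset\mathbb R$ with at least two values. It is *binary* if it has exactly two, which we write as $0,1$. A causal diagram $\mathcal G$ has acyclic directed edges and bidirected edges. An edge permits influence without forcing it. A *c-component* is a connected component of the bidirected part.

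In an SCM $\mathcal M$ with exogenous variables $\mathbf U$, the *response function* of $V$ is the random map
$$r_V=f_V(\cdot,\mathbf U):\mathrm{Dom}(\mathbf{pa}(V))\to\mathrm{Dom}(V).$$
For a full assignment $\mathbf v$, we write $r_V(\mathbf v)$ for its value at the parent coordinates of $\mathbf v$. The $L_3$ distribution is the joint law of all response functions. The $L_{1:2}$ data are the laws $P(\mathbf V_{\mathbf z})$ under all interventions $\mathbf z$, including the empty one. A quantity is *identifiable* on a class of SCMs if members with the same data agree on it.

We use only two properties of compatibility with $\mathcal G$. The response functions of different c-components are mutually independent. Any model with one independent exogenous variable per vertex and per bidirected edge is compatible.

## 2 Framework

We first recall the desiderata (Sec. 2.1). We then define the assumptions to be classified (Sec. 2.2) and place familiar ones among them (Sec. 2.3).

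### 2.1 Desiderata

The definitions in this subsection are from [1]. A *why-query* $w$ consists of an outcome $Y$, evidence $\mathbf e$ of positive probability that includes the value of $Y$, and explanatory variables $\mathbf X\subseteq\mathbf V\setminus\{Y\}$. An *explanatory variable attribution* (EVA) assigns a real number $\phi_X(\mathcal M,w)$ to each $X\in\mathbf X$.

A *baseline* $b=(x',\mathbf z')$ is drawn by choosing $\mathbf Z\subseteq\mathbf X\setminus\{X\}$ uniformly and then $(x',\mathbf z')\sim P(X,\mathbf Z)$. Its law is $P_B$. The *functional dependence* of $Y$ on $X$ is
$$c(\mathbf u,b)=Y_{\mathbf z'}(\mathbf u)-Y_{\mathbf z',x'}(\mathbf u).$$

**Definition 2.1 (Desiderata [1]).** Let $\mathbf u\sim P(\mathbf U\mid\mathbf e)$ and $b\sim P_B$ be independent. In $D_3$ and $D_4$, the models $\mathcal M,\mathcal M'$ share $\mathbf U$ and $P(\mathbf U\mid\mathbf e)$.

- $D_1$ **(admissibility).** If $c=0$ almost surely, then $\phi_X=0$.
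- $D_2$ **(power).** If $P(c\ne0\mid\mathbf Z=\varnothing)>0$, then $\phi_X\neq0$.
- $D_3$ **(effect scaling).** If the baseline laws agree, $c_{\mathcal M}\ge c_{\mathcal M'}$ throughout, and the laws of $c$ given $\mathbf Z=\varnothing$ differ, then $\phi_X(\mathcal M,w)>\phi_X(\mathcal M',w)$.
- $D_4$ **(normality).** If $c_{\mathcal M}=c_{\mathcal M'}=c$ and $\operatorname{sign}c(\mathbf u,b)\,[P_B^{\mathcal M}(b)-P_B^{\mathcal M'}(b)]\ge0$ throughout, strictly with positive probability, then $\phi_X(\mathcal M,w)>\phi_X(\mathcal M',w)$. □

With $n=|\mathbf X|$, the *counterfactual Shapley value* ($L_3$ SV) is
$$\phi^{L_3}_X=\sum_{\mathbf Z\subseteq\mathbf X\setminus\{X\}}\frac{|\mathbf Z|!\,(n-|\mathbf Z|-1)!}{n!}\sum_{x',\mathbf z'}P(x',\mathbf z')\,\mathbb E\big[c(\mathbf U,(x',\mathbf z'))\mid\mathbf e\big].\tag{1}$$
It satisfies $D_1$, $D_3$ and $D_4$ on all SCMs [1, Thm. 3.3].

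An EVA is *$L_{1:2}$-based* on a class if all its values are identifiable there from $L_{1:2}$ data. We do not require linearity, continuity or any Shapley axiom.

### 2.2 Qualitative Assumptions

An assumption lists the mechanisms that a unit may have. We call it qualitative if it survives order-preserving recodings of the variables.

**Definition 2.2 (Qualitative Assumption).** A qualitative assumption $\mathcal F$ specifies a nonempty set $\mathcal F_V$ of response functions for each $V$, with the following closure property. If $f\in\mathcal F_V$, then
$$(x_1,\dots,x_m)\mapsto h_0\big(f(h_1(x_1),\dots,h_m(x_m))\big)$$
is in $\mathcal F_V$ for all nondecreasing self-maps $h_0,\dots,h_m$ of the respective domains. The class $\Omega(\mathcal G,\mathcal F)$ consists of the SCMs compatible with $\mathcal G$ in which each $r_V\in\mathcal F_V$ almost surely. □

For binary variables, closure says only that an allowed mechanism stays allowed when an input or its output is frozen. Every $\mathcal F_V$ contains the constants. If no member of $\mathcal F_V$ depends on a parent, we delete that edge from $\mathcal G$. This leaves the class unchanged, and we assume it has been done.

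A *first difference* of $f$ in parent $i$ is $f(a',\mathbf z)-f(a,\mathbf z)$, where $a<a'$ and $\mathbf z$ fixes the other parents. A *second difference* in parents $i,j$ is
$$f(a',d',\mathbf z)-f(a',d,\mathbf z)-f(a,d',\mathbf z)+f(a,d,\mathbf z),\qquad a<a',\ d<d'.$$
The second difference of AND is $+1$ (complements), and that of OR is $-1$ (substitutes).

**Definition 2.3 (Sign Stability).** A set of response functions is *sign-stable* if, over all its members and all choices of arguments,

- the first differences in each parent are all $\ge0$ or all $\le0$; and
- the second differences in each pair of parents are all $\ge0$ or all $\le0$.

An SCM is sign-stable if each $r_V$ lies almost surely in some sign-stable set. □

Different parents and pairs may have different signs. Units may differ in which parents they respond to, and at what thresholds.

**Definition 2.4 (Tame Diagram).** A diagram, with its domains, is *tame* if:

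- $T_1$: every variable that has a parent is binary;
- $T_2$: no two children of the same variable lie in one c-component;
- $T_3$: no non-binary variable lies in the c-component of one of its children. □

Tameness permits confounding. For example, the binary diagram with both $X\to Y$ and $X\leftrightarrow Y$ is tame.

### 2.3 Prior Assumptions

Table 1 applies our main theorem to familiar assumptions.

*Table 1: Does some $L_{1:2}$-based EVA satisfy $D_{1:4}$? Variables are unconfounded, and binary except in the last row.*

| Assumption on mechanisms | Possible? | Reason |
|---|---|---|
| None | × | an effect changes sign |
| Monotone, one parent | ✓ | sign-stable |
| Monotone, two or more parents | × | an interaction changes sign |
| Majority of three, with randomly frozen inputs | × | an interaction changes sign |
| Noisy-OR, with arbitrarily dependent inhibitors | ✓ | sign-stable |
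| Fixed AND/OR tree on distinct inputs, with randomly frozen inputs | ✓ | sign-stable |
| Monotone, one parent, three-level outcome | × | $T_1$ fails |

## 3 The Explanatory Dichotomy

Our main result answers both questions of Sec. 1.

**Theorem 3.1 (Explanatory Dichotomy Theorem).** *For every diagram $\mathcal G$ and qualitative assumption $\mathcal F$, the following are equivalent on $\Omega(\mathcal G,\mathcal F)$.*

- *(a) Some $L_{1:2}$-based EVA satisfies $D_{1:4}$.*
- *(b) All $L_3$ SVs are identifiable from $L_{1:2}$ data.*
- *(c) The entire $L_3$ distribution is identifiable from $L_{1:2}$ data.*
- *(d) Every $\mathcal F_V$ is sign-stable and $\mathcal G$ is tame.* □

*Proof sketch.* Thm. 3.2 below gives (d) ⇒ (c). Statement (c) gives (b) directly, and gives (a) once cancellations in Eq. (1) are repaired. Condition (d) can fail in five ways. For each, closure under recoding supplies models with equal data on which the desiderata conflict. Four of the conflicts are between $D_1$ and $D_2$. The remaining one is Ex. 1.1, where $D_1$ conflicts with $D_4$. See Sec. A.4. □

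The impossibility theorem of [1] is the first of these five obstructions. Thm. 3.1 says that there are exactly four more. Its positive side holds even when the signs are unknown.

**Theorem 3.2 (Sign Stability Identifies All Counterfactuals).** *Let $\mathcal G$ be tame. Two sign-stable SCMs compatible with $\mathcal G$ that have the same $L_{1:2}$ data have the same $L_3$ distribution. If the non-binary variables instead range over real intervals, the two models still agree on the joint law of every finite list of potential outcomes.* □

*Proof sketch.* Unit-level differences of one sign cannot cancel, so the data reveal the signs. The pairwise signs force every mechanism to be an AND/OR formula that reads each parent once, through one threshold. These formulas are linearly independent (Lem. 4.1). Tameness lets us invert jointly within each c-component. See Sec. A.3. □

Any known classifier of $\mathbf V$ can then be explained too, since its counterfactuals are functions of those of $\mathbf V$.

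Many attribution methods have no access to experiments. Their boundary differs in only one condition.

**Theorem 3.3 (Observational Dichotomy).** *On the models in $\Omega(\mathcal G,\mathcal F)$ with $P(\mathbf v)>0$ for all $\mathbf v$, Thm. 3.1 holds with $L_1$ in place of $L_{1:2}$, once $T_3$ is replaced by:*

- *$T_3'$: no variable lies in the c-component of one of its children.* □

Some assumptions, such as additive noise and rank preservation, fall outside Def. 2.2. They share a weaker property: if they hold in a population, they hold in its subpopulations. This is already enough to tie explanation to full identification.

**Theorem 3.4 (Explanation Requires Full Identification).** *Let $X\to Y$ be unconfounded, with $X$ uniform; $X$ may encode a vector of causes. Let $\mathcal A$ be any set of laws for $r_Y$ that is closed under conditioning on positive-probability events $\{r_Y(x)=y\}$. Suppose that, for each binary classifier $\hat Y=h(X,Y)$ appended to the model, some $L_{1:2}$-based EVA satisfies $D_3$ on the SCMs whose law of $r_Y$ lies in $\mathcal A$. Then the law of $r_Y$ is identifiable within $\mathcal A$.* □

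*Proof sketch.* Effect scaling forces the joint law of any two potential outcomes to be identified. Conditioning on one of them produces another member of $\mathcal A$, so induction passes from two worlds to all of them. See Sec. A.6. □

## 4 Recovery Algorithm

Fix a binary variable whose parents range over a grid $D=\prod_{i=1}^m\mathrm{Dom}(X_i)$ with $N$ points. Let $\Gamma$ be an undirected graph on $\{1,\dots,m\}$. A function $f:D\to\{0,1\}$ *obeys* $\Gamma$ if it is nondecreasing and its second differences are $\ge0$ on edges of $\Gamma$ and $\le0$ on non-edges. After reversing the order of some parents, the members of any sign-stable set obey a common $\Gamma$.

For $\mathbf t\in D$, let $S(\mathbf t)=\{i:t_i>\min\mathrm{Dom}(X_i)\}$, and define
$$q_{\mathbf t}(\mathbf x)=\prod_{i\in S(\mathbf t)}\mathbf 1[x_i\ge t_i],\qquad g_{\mathbf t}(\mathbf x)=\bigvee_{K}\ \bigwedge_{i\in K}\mathbf 1[x_i\ge t_i].$$
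Here $K$ ranges over the maximal cliques of the induced graph $\Gamma[S(\mathbf t)]$. Both functions equal $1$ when $S(\mathbf t)$ is empty. Since $q_{\mathbf t}(\mathbf x)=\mathbf 1[\mathbf x\ge\mathbf t]$, the $q_{\mathbf t}$ form a basis of $\mathbb R^D$.

A *cograph* is a graph built from single vertices by disjoint unions and complete joins. Call $\mathbf t$ *valid* if $S(\mathbf t)$ is empty or $\Gamma[S(\mathbf t)]$ is a cograph.

**Lemma 4.1 (Structure of Sign-Stable Mechanisms).** *The functions that obey $\Gamma$ are exactly $0$ and the $g_{\mathbf t}$ with $\mathbf t$ valid. For each valid $\mathbf t$,*
$$g_{\mathbf t}=\sigma_{\mathbf t}\,q_{\mathbf t}+\big(\text{a linear combination of }q_{\mathbf s}\text{ with }S(\mathbf s)\subsetneq S(\mathbf t)\big),\qquad\sigma_{\mathbf t}=\pm1.\tag{2}$$
*In particular, these $g_{\mathbf t}$ are linearly independent.* □

At most $N+1$ of the $2^N$ response functions therefore survive, and back-substitution finds their probabilities.

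> **Algorithm 1: Recovering a sign-stable mechanism**
>
> **Input:** the table $\mu(\mathbf x)=P(V=1\mid\mathrm{do}(\mathbf{pa}(V)=\mathbf x))$.
>
> 1. Orient each parent so that $\mu$ is nondecreasing. Reject if this is impossible.
> 2. Put $ij$ in $\Gamma$ if some second difference of $\mu$ in $i,j$ is positive.
> 3. Set $\rho=\mu$. Visit each $\mathbf t$ in order of decreasing $|S(\mathbf t)|$, and let $\kappa$ be the coefficient of $q_{\mathbf t}$ in $\rho$. If $\mathbf t$ is valid, set $\pi_{\mathbf t}=\sigma_{\mathbf t}\kappa$ and subtract $\pi_{\mathbf t}g_{\mathbf t}$ from $\rho$. Otherwise reject unless $\kappa=0$.
> 4. Give the zero function weight $1-\sum_{\mathbf t}\pi_{\mathbf t}$. Reject if any weight is negative. Otherwise return the weights.

**Theorem 4.2 (Recovery or Refutation).** *Alg. 1 uses polynomially many operations in $N$. It accepts if and only if $\mu$ is the mean of a law with sign-stable support. That law is then unique, and the algorithm returns it.* □

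The proof is in Sec. A.2. Without confounding, the product of the recovered laws is the $L_3$ distribution. With confounding, Eq. (4) combines the same linear inversions.

When $\Gamma$ is a cograph, every $\mathbf t$ is valid, so the compatible tables fill a full-dimensional simplex. Sign stability is thus compatible with an open set of tables.

## 5 Worked Example

**Setup.** Add a clean credit record $X_3$ to the loan setting, with $X_1,X_2,X_3$ independent fair bits. Suppose the approval rates are as follows.

| $x_1x_2x_3$ | 000 | 100 | 010 | 110 | 001 | 101 | 011 | 111 |
|---|---|---|---|---|---|---|---|---|
| $\mu$ | .05 | .15 | .15 | .20 | .15 | .70 | .65 | .85 |

**Results.** The second differences make income and savings substitutes, and make each a complement of the credit record. Alg. 1 returns the following law.

| Rule | $0$ | $1$ | $x_1$ | $x_2$ | $x_3$ | $x_1\vee x_2$ | $x_1x_3$ | $x_2x_3$ | $(x_1\vee x_2)x_3$ |
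|---|---|---|---|---|---|---|---|---|---|
| Weight | .15 | .05 | .05 | .05 | .10 | .05 | .15 | .10 | .30 |

For an approved applicant with profile $101$, Eq. (1) gives the exact attributions $\phi^{L_3}=(30,-5,37)/112$.

## 6 Conclusions

Under a qualitative assumption, explanation from data is possible exactly when all counterfactuals are identified. On a tame diagram this occurs exactly when effects and pairwise interactions keep their signs. On any other diagram it never occurs.

**Limitations.** The dichotomy concerns methods that must handle every model and why-query in a class. Particular queries can be identifiable on its negative side. Assumptions outside Def. 2.2 can identify multi-valued outcomes [13], and we do not classify them. Data can refute sign stability but cannot confirm it: only the first bank in Ex. 1.1 satisfies it. Finally, we work with exact distributions, and the inversion in Alg. 1 may amplify sampling error when there are many parents.

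## References

[1] K.-Z. Lee, D. Plečko, and E. Bareinboim. Improving causal explanations. *NeurIPS*, 2026.

[2] E. Bareinboim, J. D. Correa, D. Ibeling, and T. Icard. On Pearl's hierarchy and the foundations of causal inference. In *Probabilistic and Causal Inference: The Works of Judea Pearl*, 2022.

[3] J. Tian and J. Pearl. Probabilities of causation: Bounds and identification. *Ann. Math. Artif. Intell.*, 28:287–313, 2000.

[4] G. W. Imbens and J. D. Angrist. Identification and estimation of local average treatment effects. *Econometrica*, 62:467–475, 1994.

[5] Z. Lu, Z. Geng, W. Li, S. Zhu, and J. Jia. Evaluating causes of effects by posterior effects of causes. *Biometrika*, 110:449–465, 2023.

[6] A. Maiti, D. Plečko, and E. Bareinboim. Counterfactual identification under monotonicity constraints. *AAAI*, 2025.

[7] J. N. Darroch and M. Borkent. Synergism, attributable risk and interaction for two binary exposure factors. *Biometrika*, 81:259–270, 1994.

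[8] S. Luo, Y. Deng, Q. Zhao, and Z. Geng. Apportioning causal responsibility of two risk factors for an adverse outcome via counterfactual attribution. arXiv:2606.18459, 2026.

[9] L. Goff. A vector monotonicity assumption for multiple instruments. arXiv:2009.00553, 2020.

[10] P. W. Cheng. From covariation to causation: A causal power theory. *Psychological Review*, 104:367–405, 1997.

[11] S. Lee and B. Salanié. Identifying effects of multivalued treatments. *Econometrica*, 86:1939–1963, 2018.

[12] J. J. Heckman and R. Pinto. Unordered monotonicity. *Econometrica*, 86:1–35, 2018.

[13] N. Hashimoto, Y. Kawakami, and J. Tian. Bounds and identification of joint probabilities of potential outcomes and observed variables under monotonicity assumptions. arXiv:2602.18762, 2026.

[14] B. Koch and K. Imai. A general framework for identifying the joint potential outcome distribution through support restrictions. arXiv:2611.31900, 2026.

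[15] L. Zhou and X. Sun. Sharp bounds for posterior causal attribution given complete factual records. arXiv:2611.11307, 2026.

[16] V. A. Gurvich. On repetition-free Boolean functions. *Uspekhi Mat. Nauk*, 32(1):183–184, 1977.

[17] M. Karchmer, N. Linial, I. Newman, M. Saks, and A. Wigderson. Combinatorial characterization of read-once formulae. *Discrete Math.*, 114:275–282, 1993.

[18] J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.

[19] M. P. Wellman. Fundamental concepts of qualitative probabilistic networks. *Artificial Intelligence*, 44:257–303, 1990.

[20] I. Shpitser and J. Pearl. Complete identification methods for the causal hierarchy. *JMLR*, 9:1941–1979, 2008.

[21] I. Shpitser. Counterfactual graphical models for longitudinal mediation analysis with unobserved confounding. *Cognitive Science*, 37:1011–1035, 2013.

# Appendix

## A Proofs

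### A.1 Proof of the Structure Lemma

A *read-once formula* is a binary tree of $\wedge$ and $\vee$ gates whose leaves are distinct variables. For a nonconstant nondecreasing Boolean function, a *minterm* is a minimal set of variables that forces the value 1 when all are set to 1. A *maxterm* is defined in the same way with 0. We use one published result.

**Theorem (Gurvich [16]; Karchmer et al. [17]).** *A nonconstant nondecreasing Boolean function has a read-once formula if and only if every minterm and every maxterm share exactly one variable.*

The *$\wedge$-graph* of a read-once formula joins two leaves when their lowest common gate is $\wedge$. The *neutral* value is 1 for $\wedge$ and 0 for $\vee$. Every subformula is nonconstant and nondecreasing. We record four elementary facts.

- **(R1)** Fixing all variables except leaves $i,j$ yields a constant, a single variable, or their lowest common gate applied to $x_i,x_j$. The last case occurs when every subformula hanging off their paths to the root is made neutral.
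- **(R2)** The $\wedge$-graphs are exactly the cographs, and the minterms are the maximal cliques of the $\wedge$-graph. This follows by induction, since $\vee$ forms a disjoint union and $\wedge$ forms a complete join.
- **(R3)** In the formula's multilinear polynomial, the product of all leaves has coefficient $\pm1$. This follows by induction from $A\wedge B=AB$ and $A\vee B=A+B-AB$.
- **(R4)** The settings of the other variables at which leaf $i$ is pivotal are connected under single-coordinate changes. Indeed, $i$ is pivotal exactly when every subformula hanging off its path is neutral. This set is a product of nonempty up-sets and down-sets of cubes, each of which is connected.

*Proof of Lem. 4.1.* The constants are $0$ and the $g_{\mathbf t}$ with $S(\mathbf t)=\varnothing$. Let $f$ be nonconstant and obey $\Gamma$.

*Step 1: Boolean restrictions are read-once.* Restrict each argument of $f$ to at most two values, and suppose that the resulting Boolean function is nonconstant. A minterm and a maxterm always intersect. Suppose they share two variables $i,j$.

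Set the remaining variables to 1 on the minterm and 0 elsewhere. By minimality, this yields $x_i\wedge x_j$. Setting them to 0 on the maxterm and 1 elsewhere yields $x_i\vee x_j$. So $f$ has second differences of both signs in $i,j$, a contradiction. By the cited theorem, the restriction is read-once.

*Step 2: Each parent has one threshold.* Fix $i$, and write $\min$ and $\max$ for its extreme values. Call a setting $\mathbf z$ of the other parents *live* if $f(\cdot,\mathbf z)$ is nonconstant. For live $\mathbf z$, let $\tau(\mathbf z)>\min$ be the least value at which $f(\cdot,\mathbf z)=1$.

First suppose that live settings $\mathbf z\le\mathbf z'$ differ only in coordinate $j$. Monotonicity gives $\tau(\mathbf z')\le\tau(\mathbf z)$. If the inequality is strict, then $f$ restricts to AND on $\{\min,\tau(\mathbf z')\}\times\{z_j,z_j'\}$ and to OR on $\{\tau(\mathbf z'),\max\}\times\{z_j,z'_j\}$. This is impossible, so $\tau(\mathbf z)=\tau(\mathbf z')$.

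Now take any live $\mathbf z,\mathbf z'$. Restrict $x_i$ to $\{\min,\max\}$ and each other $x_j$ to $\{z_j,z_j'\}$. By Step 1 and (R4), single-coordinate changes lead from $\mathbf z$ to $\mathbf z'$ through live settings. Hence $\tau$ is constant.

*Step 3: The thresholds determine $f$.* Let $t_i$ be this constant if $f$ depends on $x_i$, and the least value of $X_i$ otherwise. By Step 2, $f$ is a Boolean function of the indicators $\mathbf 1[x_i\ge t_i]$ for $i\in S(\mathbf t)$, and it depends on all of them. By Step 1, that function is read-once.

By (R1), each pair of leaves exhibits the second difference of its lowest common gate. Since $f$ obeys $\Gamma$, the $\wedge$-graph is $\Gamma[S(\mathbf t)]$. By (R2), $\mathbf t$ is valid and $f=g_{\mathbf t}$.

*Step 4: Converse and independence.* Let $\mathbf t$ be valid with $S(\mathbf t)\neq\varnothing$. By (R2), $g_{\mathbf t}$ is a read-once formula in the indicators, with $\wedge$-graph $\Gamma[S(\mathbf t)]$. It obeys $\Gamma$ by (R1), and (R3) gives Eq. (2). This system is triangular in the basis $(q_{\mathbf t})$ with nonzero diagonal, which proves linear independence. □

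### A.2 Proof of Recovery or Refutation

Let $\mu$ be the mean of a law with sign-stable support. Each difference of $\mu$ is a positively weighted average of differences that share a weak sign. This gives a **no-cancellation property**: a difference of $\mu$ is positive (negative) exactly when the same difference is positive (negative) for some function in the support.

After lines 1 and 2, every function in the support therefore obeys $\Gamma$. By Lem. 4.1, $\mu=\sum\pi^*_{\mathbf t}g_{\mathbf t}$ over valid $\mathbf t$, where the $\pi^*_{\mathbf t}$ are the true weights.

Suppose that all earlier weights have been found correctly when $\mathbf t$ is visited. By Eq. (2), $\kappa=\sigma_{\mathbf t}\pi^*_{\mathbf t}$ if $\mathbf t$ is valid, and $\kappa=0$ otherwise. By induction the algorithm accepts and returns the true law, which is therefore unique.

Conversely, suppose that the algorithm accepts. Each visit leaves the coefficient of $q_{\mathbf t}$ at zero, and later visits do not change it. So the returned law has mean $\mu$. Its support obeys $\Gamma$ by Lem. 4.1.

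There are $N$ visits. Each can enumerate the cliques among $2^m\le N$ subsets and expand $g_{\mathbf t}$ in polynomial time. □

### A.3 Proof that Sign Stability Identifies All Counterfactuals

Let $\mathcal M,\mathcal M'$ be as in Thm. 3.2. Since c-components are independent, it suffices to treat one c-component $\mathbf C$. Let $\mathbf B$ be its binary members and $\mathbf R$ its other members. By $T_1$, the members of $\mathbf R$ have no parents, so we identify them with their response functions.

*Step 1: For each $\mathbf v$, the data determine the joint law of $(r_V(\mathbf v))_{V\in\mathbf C}$.* Take $\mathbf T\subseteq\mathbf B$, and intervene to set every variable outside $\mathbf T\cup\mathbf R$ to its value in $\mathbf v$. By $T_3$, no member of $\mathbf T$ has a parent in $\mathbf R$. Induction along the causal order then gives, for any set $A$ of values,
$$P_{\mathrm{do}}(\mathbf R\in A,\ \mathbf T=\mathbf v_{\mathbf T})=P\big(\mathbf R\in A,\ r_V(\mathbf v)=v_V\ \text{for all }V\in\mathbf T\big).$$
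Inclusion–exclusion over $\mathbf T$ yields the joint law of $\mathbf R$ and the indicators $\mathbf 1[r_V(\mathbf v)=v_V]$, $V\in\mathbf B$. For binary $V$, this indicator determines $r_V(\mathbf v)$.

*Step 2: Each variable may be given its own input.* By $T_2$, the parent sets of the members of $\mathbf C$ are pairwise disjoint. Any choice of parent configurations $(\mathbf x^V)_{V\in\mathbf B}$ thus comes from a single $\mathbf v$. So the data determine the joint law of $\mathbf R$ and $(r_V(\mathbf x^V))_{V\in\mathbf B}$.

*Step 3: Inversion.* For $V\in\mathbf B$, let $\mathcal H_V$ be the union of the supports of $r_V$ in the two models. Both models have the same table $\mu(\mathbf x)=\mathbb E[r_V(\mathbf x)]$. By the no-cancellation property, all members of $\mathcal H_V$ obey the orientation and graph that Alg. 1 reads from $\mu$.

By Lem. 4.1, $\mathcal H_V$ is affinely independent. (For a binary variable without parents, this is immediate.) Hence each $g\in\mathcal H_V$ has coefficients $\lambda$ such that
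$$\mathbf 1[r=g]=\lambda^{V}_{g}+\sum_{\mathbf x}\lambda^{V}_{g,\mathbf x}\,r(\mathbf x)\qquad\text{for all }r\in\mathcal H_V.\tag{3}$$
In both models it follows that
$$P(\mathbf R\in A,\ r_V=g_V\ \forall V\in\mathbf B)=\mathbb E\Big[\mathbf 1[\mathbf R\in A]\prod_{V\in\mathbf B}\Big(\lambda^V_{g_V}+\sum_{\mathbf x}\lambda^V_{g_V,\mathbf x}\,r_V(\mathbf x)\Big)\Big].\tag{4}$$
Each term of the expanded product evaluates each $r_V$ at most once. By Step 2, its expectation is the same in both models. This proves the finite case.

*Step 4: Real-valued causes.* Fix a finite list of interventions. For each real-valued $X$, choose finite grids that increase to a dense subset of its interval. Let this subset contain the atoms of $X$, its intervened values, and any endpoints belonging to the interval.

Steps 1–3 identify the joint law of the real variables and of all response functions restricted to the grids. They therefore identify the law of the potential outcomes computed with every real input rounded to a nearest grid point.

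Let $V$ be a child of $X$. Lem. 4.1 holds on every finite grid. So, if $r_V$ depends on $X$, it does so through a single split of the interval, common to all settings of the other parents. The boundary point $\vartheta$ of this split is determined by the values of $r_V$ on the dense grid. By $T_3$, it is independent of $X$.

Almost surely, then, either $X\ne\vartheta$ or $X$ is an atom. In both cases rounding eventually leaves $X$ on the same side of the split. So the rounded potential outcomes almost surely equal the true ones on all sufficiently fine grids, and the true laws agree. □

### A.4 Proof of the Explanatory Dichotomy Theorem

Thm. 3.2 gives (d) ⇒ (c), and Eq. (1) gives (c) ⇒ (b).

**(c) ⇒ (a).** Define $\phi^*=\phi^{L_3}+1$ if $\phi^{L_3}>0$, or if $\phi^{L_3}=0$ and the premise of $D_2$ holds. Otherwise put $\phi^*=\phi^{L_3}$.

This is a function of the $L_3$ distribution, so it is $L_{1:2}$-based under (c). It satisfies $D_1$ and $D_2$ by construction. A strict inequality between values of $\phi^{L_3}$ implies the same inequality for $\phi^*$. Hence $\phi^*$ inherits $D_3$ and $D_4$.

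It remains to show that if (d) fails, then both (a) and (b) fail.

**Conventions.** A *cut* of $X$ divides its domain into a nonempty lower part (*off*) and a nonempty upper part (*on*). For a child $Y$ of $X$, let $[\alpha,\beta]$ be the response function equal to $\alpha$ when $X$ is off and $\beta$ when $X$ is on.

Suppose some $f\in\mathcal F_Y$ has a positive first difference in $X$, at $a<a'$ and $\mathbf z$. Freeze the other parents at $\mathbf z$, recode off to $a$ and on to $a'$, and recode the output. This shows that, for every cut, $\mathcal F_Y$ contains all $[\alpha,\beta]$ with $\alpha\le\beta$. A negative first difference gives all those with $\alpha\ge\beta$. Since unused edges were deleted, at least one case applies to every edge.

In the models below, every variable not mentioned ignores its parents and is independent and uniform. In Obstructions 1–3, the notation $r_Y\sim\{f,f'\}$ means that $r_Y$ is independent of the other response functions. It equals $f$ or $f'$ with probability $1/4$ each, and is otherwise a uniformly random constant. The data of such a model depend on $r_Y$ only through the marginal laws of the values $r_Y(\mathbf x)$. All models below satisfy $P(\mathbf v)>0$ for every $\mathbf v$.

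Call $\mathcal M_0,\mathcal M_1$ a *conflicting pair* if they have the same data, and some evidence with $X$ on and $Y=\beta$ has two properties:

- in $\mathcal M_0$, it forces $r_Y$ to be constant;
- in $\mathcal M_1$, it forces $r_Y$ to be constant or one fixed $[\alpha,\beta]$ with $\alpha\ne\beta$, and the latter has positive probability.

Take $\mathbf X=\{X\}$ for such a pair. Then $D_1$ demands $\phi_X=0$ in $\mathcal M_0$. Since $X$ is off with positive probability, $D_2$ demands $\phi_X\neq0$ in $\mathcal M_1$. So (a) fails. In $\mathcal M_1$ we have $c\in\{0,\beta-\alpha\}$, so Eq. (1) is nonzero there and zero in $\mathcal M_0$. So (b) fails too.

**Obstruction 1: An effect changes sign.** Suppose the first differences of $\mathcal F_Y$ in $X$ take both signs. For $\alpha\ne\beta$, set
$$\mathcal M_0:\ r_Y\sim\{[\alpha,\alpha],[\beta,\beta]\},\qquad\mathcal M_1:\ r_Y\sim\{[\alpha,\beta],[\beta,\alpha]\}.$$
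The marginals agree. With evidence $X=\max\mathrm{Dom}(X)$ and $Y=\beta$, this is a conflicting pair. It is essentially the construction of [1].

**Obstruction 2: $T_1$ fails.** Let $Y$ have a parent $X$ and three distinct values $\alpha,\beta,\gamma$. List them in increasing or decreasing order, whichever makes the following functions available:
$$\mathcal M_0:\ r_Y\sim\{[\beta,\beta],[\alpha,\gamma]\},\qquad\mathcal M_1:\ r_Y\sim\{[\alpha,\beta],[\beta,\gamma]\}.$$
The marginals agree, and the same evidence gives a conflicting pair.

**Obstruction 3: An interaction changes sign.** Suppose Obstructions 1 and 2 are absent, and the second differences of $\mathcal F_Y$ in $X_1,X_2$ take both signs. Then $Y$ is binary and each parent has a fixed direction of effect. Choose a cut of each $X_i$, and let $s_i$ indicate the side that favors $Y=1$.

Recode a function onto a rectangle where its second difference is nonzero. The result is a nondecreasing Boolean function of $(s_1,s_2)$ with nonzero second difference, so it is $s_1\wedge s_2$ or $s_1\vee s_2$. Opposite signs give different gates. Thus both gates lie in $\mathcal F_Y$, and freezing an input gives $s_1$ and $s_2$.

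Let $X_2$ equal its own exogenous variable, with $P(s_2=1)=p\in(0,1)$ and uniform values within each side of the cut. Set
$$\mathcal M_0^p:\ r_Y\sim\{s_1,s_2\},\qquad\mathcal M_1^p:\ r_Y\sim\{s_1\wedge s_2,\ s_1\vee s_2\}.$$
These have the same data, because $s_1+s_2=(s_1\wedge s_2)+(s_1\vee s_2)$.

Let the evidence be $Y=1$ together with values of $X_1,X_2$ for which $s_1=1$ and $s_2=0$. Take $\mathbf X=\{X_1,X_2\}$ and consider the attribution to $X_2$.

In $\mathcal M_0^p$, the evidence leaves $r_Y\in\{s_1,1\}$. So $c=0$, and $D_1$ demands attribution zero for every $p$. An $L_{1:2}$-based EVA must then assign zero in every $\mathcal M_1^p$.

In $\mathcal M_1^p$, the evidence leaves $r_Y\in\{s_1\vee s_2,1\}$. Here $c$ is negative exactly when $r_Y=s_1\vee s_2$ and the baseline has $\mathbf Z=\{X_1\}$, $s_1(\mathbf z')=0$ and $s_2(x')=1$. Otherwise $c=0$. Each of these baselines has probability proportional to $p$.

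The evidence reveals the exogenous variable of $X_2$, so $P(\mathbf U\mid\mathbf e)$ does not depend on $p$. Neither does $c$. Therefore $D_4$ demands
$$\phi_{X_2}(\mathcal M_1^{1/3},w)>\phi_{X_2}(\mathcal M_1^{1/2},w),$$
which reads $0>0$. So (a) fails. Eq. (1) is negative in $\mathcal M_1^p$ and zero in $\mathcal M_0^p$, so (b) fails.

**Obstructions 4 and 5: $T_2$ or $T_3$ fails.** There is an edge $X\to Y$ and a simple path
$$W_0\leftrightarrow W_1\leftrightarrow\dots\leftrightarrow W_k=Y,\qquad k\ge1.$$
In Obstruction 4, $W_0$ is another child of $X$, and we use any cut of $X$. The variable $X$ may be an interior vertex of the path. In Obstruction 5, $W_0=X$ has values $x_1<x_2<x_3=\max\mathrm{Dom}(X)$, and "on" means $X\ge x_2$.

The edge between $W_{j-1}$ and $W_j$ carries two independent fair bits: a *signal* $U_j$ and a *mode*. A path variable whose incident modes are all 1 takes a private uniform value. An interior variable whose two modes differ takes its least value. A path variable whose incident modes are all 0 follows the rules below, in model $\mathcal M_\theta$ for $\theta\in\{0,1\}$.

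- An interior $W_j$ takes its greatest value if $U_j=U_{j+1}$, and its least value otherwise.
- If $U_k=\theta$, then $r_Y=[\alpha,\beta]$, a fixed nonconstant member of $\mathcal F_Y$. Otherwise $r_Y$ is the constant $\beta$.
- In Obstruction 4, if $U_1=1$, then $r_{W_0}=[\alpha',\beta']$, a fixed nonconstant member of $\mathcal F_{W_0}$. Otherwise $r_{W_0}$ is the constant $\alpha'$.
- In Obstruction 5, $X$ tosses a private fair coin. On tails it equals $x_1$. On heads it equals $x_2$ if $U_1=0$, and $x_3$ if $U_1=1$.

Both models lie in $\Omega(\mathcal G,\mathcal F)$. The event that all modes are 1 gives full support.

*The data agree.* Fix any intervention. Condition on the modes, the private variables, and the parities $U_j\oplus U_{j+1}$. This fixes every variable other than $W_0$ and $Y$, and it fixes whether $X$ is on. The bit $U_k$ remains fair.

If $X$ is on, no observed value depends on $\theta$. If $X$ is off, the value of $W_0$ is also fixed. Then $Y$ depends on the signals and on $\theta$ only through $\mathbf 1[U_k=\theta]$, which is fair in both models. So the two laws agree.

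*The pair conflicts.* Let the evidence say that $X$ and all interior variables take their greatest values, and that $Y=\beta$. In Obstruction 4, add $W_0=\beta'$.

The interior values force all modes to be equal. If they are all 1, then $r_Y$ is constant. If they are all 0, which has positive posterior probability, then the value of $W_0$ forces $U_1=1$, and the interior values force $U_k=1$. In that case $r_Y$ is constant in $\mathcal M_0$ and equals $[\alpha,\beta]$ in $\mathcal M_1$.

These five cases exhaust the failures of (d). □

### A.5 Proof of the Observational Dichotomy

*Sufficiency.* We use the c-component formula of Tian and Pearl [18]. For a positive $P(\mathbf v)$, a causal order, and a c-component $\mathbf C$, it states that
$$P\big(r_V(\mathbf v)=v_V\ \text{for all }V\in\mathbf C\big)=\prod_{V\in\mathbf C}P(v_V\mid\mathbf v_{<V}).$$
Under $T_3'$, no member of $\mathbf C$ has a parent in $\mathbf C$. Varying $\mathbf v_{\mathbf C}$ therefore gives the joint law of $(r_V(\mathbf v))_{V\in\mathbf C}$. This replaces Step 1 of Sec. A.3. Steps 2 and 3 give (c), and (a) and (b) follow as before.

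*Necessity.* The models in Obstructions 1–5 have full support and equal $L_1$ data, so they still apply. The remaining case is a binary $X$ in the c-component of its child $Y$.

Use the path construction with $W_0=X$, and place one more independent fair bit $H$ on the first edge. When that edge has mode 0, let $X=H$, and let $W_1$ use $U_1\vee H$ in place of $U_1$.

Consider the observational law. If the first mode is 0 and $H=1$, then $X$ is on, and no observed value depends on $\theta$. In all other cases the replacement of $U_1$ has no effect. Conditioning on $H$, the modes, the private variables and the parities then fixes every variable except $Y$. As before, $Y$ depends on the signals and on $\theta$ only through the fair bit $\mathbf 1[U_k=\theta]$. So the $L_1$ data agree.

Take the evidence that $X$ and all interior variables have their greatest values and $Y=\beta$. It forces equal modes. If they are all 1, then $r_Y$ is constant. If they are all 0, then $H=1$, so the signal used by $W_1$ is 1, and hence so is the signal used by $Y$. The two models are a conflicting pair for $L_1$ data. □

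### A.6 Proof that Explanation Requires Full Identification

Say that $\pi,\pi'\in\mathcal A$ *agree to order $k$* if they give equal probability to every intersection of $k$ events of the form $\{r_Y(x)=y\}$. Agreement to order 1 is equivalent to equality of the $L_{1:2}$ data.

*Order 1 implies order 2.* Suppose instead that $\pi,\pi'$ agree to order 1 and that $\pi(E\cap E')<\pi'(E\cap E')$, where $E=\{r_Y(x)=y\}$ and $E'=\{r_Y(x')=y'\}$. Then $x\ne x'$ and $\pi(E)=\pi'(E)>0$.

Realize both laws using $U_Y$ uniform on $[0,1)$. Arrange that $E=[0,\pi(E))$ in both models and that $E\cap E'$ is an initial segment in each. Append $\hat Y=\mathbf 1[X=x',Y=y']$, and ask why $\hat Y=0$ given $X=x$ and $Y=y$, with $\mathbf X=\{X\}$.

The models share their posterior and their baseline law. In each, $c=-1$ when the baseline is $x'$ and $E'$ holds, and $c=0$ otherwise. The initial segment is shorter under $\pi$, so $D_3$ demands a strictly larger attribution under $\pi$. The data are equal, a contradiction.

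*Induction.* Suppose that order 1 implies order $k$ throughout $\mathcal A$, and let $\pi,\pi'$ agree to order 1. Take any $E=\{r_Y(x)=y\}$ of positive probability. The laws $\pi(\cdot\mid E)$ and $\pi'(\cdot\mid E)$ lie in $\mathcal A$. They agree to order 1, because $\pi,\pi'$ agree to order 2. By hypothesis they agree to order $k$.

Multiplying by $\pi(E)=\pi'(E)$ shows that $\pi,\pi'$ agree to order $k+1$; intersections with a null event $E$ are null under both. Agreement to order $|\mathrm{Dom}(X)|$ means $\pi=\pi'$. □

## B Extended Related Work

**Monotonicity.** For one binary cause, identification under monotonicity is classical [3, 4]. For two, the six monotone types and their one unidentified parameter appear in [7], and are used in [8, 9]. The linear algebra behind Exs. 1.1 and 1.2 is theirs. For many causes, [5, 6, 9] identify selected quantities, and Goff [9] observes that directions of effect can be read from data. These works do not identify the full distribution of mechanisms, which monotonicity alone cannot do.

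**Restricted mechanisms.** Cheng's causal power model [10] combines generative and preventive causes in a fixed way, and is sign-stable. Lee and Salanié [11] take a known logical rule of threshold crossings and exploit its top-order mixed derivative. Eq. (2) plays a similar role here, but our rule is unknown and varies across units. Treating identification as the inversion of a response-type matrix is standard [12], and [13, 14] study identifying support restrictions for multi-valued outcomes. Our contribution is to determine every qualitative restriction that permits the inversion, and to show that explanation is impossible under all the others.

**Borrowed tools.** The characterization of read-once functions, including their description by cliques, is from [16, 17]. Signs on influences and pairwise synergies appear, as constraints on probabilities, in Wellman's qualitative networks [19]. We impose them on individual mechanisms. Parity constructions along bidirected paths are standard in non-identifiability proofs [20], and $T_2$ is related to the recanting-district condition for path-specific effects [21].
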